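# THE MEAN IS NOT THE MINIMUM: EXACT OPTIMA OF NEAREST-NEIGHBOUR SPREAD OBJECTIVES FOR UP TO 2D CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several regularizers spread $N$ class features on the unit sphere of $\mathbb R^D$ by averaging a function of the distance from each class to its nearest neighbour. A-TPT, which averages the angle, is motivated by the Tammes problem of maximizing the smallest angle. A recent analysis left open what its maximizers are and whether they solve that problem. We answer both questions for free class vectors, every $D\ge2$ and every $N\le2D$. The maximizer is unique up to isometry and relabelling. It is the regular simplex for $N\le D+1$ and the cross-polytope for $N=2D$. For every $N$ in between it is not a Tammes solution: $2D-N$ classes are obtuse to all others, and the rest form a cross-polytope lifted off the origin. The same description holds for every convex, strictly increasing penalty on the nearest-neighbour cosine, with only the height of the lift changing. This covers hyperspherical prototypes, KoLeo and the one-neighbour Riesz energies. For $2D<N\le3D$ we show that the best sum of nearest-neighbour angles falls short of $N\pi/2$ by an amount of order $(N-2D)^{1/3}$, once $N-2D$ exceeds an absolute constant.

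## 1 INTRODUCTION

A zero-shot classifier represents its $N$ classes by unit vectors in $\mathbb R^D$, and many methods try to keep these vectors apart. The classical measure of separation is the smallest pairwise angle, and maximizing it is the Tammes problem. A minimum sends gradient to a single pair, so it is commonly replaced by a mean in which every class contributes the distance to its own nearest neighbour. Hyperspherical prototypes (Mettes et al., 2019), KoLeo (Sablayrolles et al., 2019), MMA regularization (Wang et al., 2020) and A-TPT (Ahamed et al., 2026) all do this.

The AGI-TPT paper (Anonymous, 2027) argues that a regularizer used for many steps should be judged by its optima. It finds those of three competing regularizers. For A-TPT it leaves open whether the maximizers solve the Tammes problem (its Appendix D.3) and whether they can merge classes (its Table 3).

We find these maximizers for all $N\le2D$, the range in which Rankin (1955) solved the Tammes problem. The difficulty is the interval $D+2\le N\le2D$. There the Tammes angle is $90^\circ$ for every $N$, and for $N<2D$ it is attained by a continuum of configurations. The mean does not select one of them. It moves off the whole set, because some classes can gain angle at first order while the others lose it only at second order. We prove that one explicit trade of this kind is globally optimal.

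**Contributions.**

- *The exact optimum.* For $D\ge2$ and $D+2\le N\le2D$ we determine the unique optimum of the mean nearest-neighbour angle, and of every convex, strictly increasing penalty on the nearest-neighbour cosine (Theorem 7).
- *When the mean solves the Tammes problem.* For $N\le2D$ it does so exactly when $N\le D+1$ or $N=2D$. In this range it never merges classes (Corollary 8).
- *The cost of passing $2D$.* The mean angle is below $90^\circ$ for every $N>2D$. For $N\le3D$ the total shortfall grows as the cube root of $N-2D$ (Theorem 10).

## 2 SETUP, AND WHAT THE CENTROID CAN SHOW

**Objectives.** Let $D\ge2$. A configuration $T$ consists of $N\ge2$ unit vectors $t_1,\dots,t_N\in\mathbb R^D$, not necessarily distinct, with cosines $s_{ij}=\langle t_i,t_j\rangle$. Put
$$\mu_i=\max_{j\ne i}s_{ij},\qquad E_\psi(T)=\sum_{i=1}^N\psi(\mu_i).$$
We call $\psi$ *admissible* if it is of one of two kinds:

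- **Angular:** $\psi=\arcsin$. The mean nearest-neighbour angle is $\mathrm{AD}=\frac\pi2-\frac1NE_{\arcsin}$, the objective of A-TPT and MMA.
- **Convex:** $\psi$ is continuous, convex and strictly increasing on $[-1,1)$, and $\psi(1)\le+\infty$ is its limit at $1$.

Convex examples are $\psi(t)=t$ (hyperspherical prototypes), $-\log(1-t)$ (KoLeo), $(1-t)^{-s/2}$ with $s>0$ (Riesz) and $-\sqrt{1-t}$ (mean distance).

Adding a constant to $\psi$, or multiplying it by a positive one, does not change the minimizers. In the proofs we therefore assume $\psi(0)=0$, and in the convex case also $\psi(t)\ge t$. We write $y_+=\max(y,0)$.

**Up to $D+1$ classes.** Here the inequality $\|\sum_it_i\|^2\ge0$ is enough.

**Proposition 1** (Simplex regime; proof in appendix A)**.** *If $N\le D+1$ and $\psi$ is admissible, the minimizers of $E_\psi$ are exactly the regular simplices centred at the origin.*

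Until section 5 we assume $D+2\le N\le2D$ and write
$$k=N-D\ge2,\qquad m=2D-N\ge0,\qquad\text{so that}\quad N=m+2k,\quad D=m+k.$$
We use two facts of Rankin (1955); see also Kuperberg (2007). In this range the smallest possible largest cosine is $0$. Moreover, $2d$ unit vectors in $\mathbb R^d$ with no positive cosine form a cross-polytope $\{\pm e_1,\dots,\pm e_d\}$.

## 3 WHY A MEAN DOES NOT STOP AT AN OPTIMAL CODE

**The lifted cross-polytope.** Let $m\ge1$ and $0\le a\le1/m$. Choose unit vectors $u_1,\dots,u_m\in\mathbb R^m$ with all mutual cosines $-a$, and set
$$v=-\frac{a}{1-(m-1)a}\sum_qu_q,\qquad h(a)=\|v\|^2=\frac{ma^2}{1-(m-1)a}.$$
Then $\langle v,u_q\rangle=-a$ for every $q$. With $e_1,\dots,e_k$ an orthonormal basis of $\mathbb R^k$, define
$$T(a)=\{u_1,\dots,u_m\}\cup\bigl\{v\pm\sqrt{1-h(a)}\,e_j:1\le j\le k\bigr\}\subset\mathbb R^m\oplus\mathbb R^k.$$
The first $m$ classes have nearest-neighbour cosine $-a$, and the other $2k$ have $h(a)$. Hence
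$$E_\psi(T(a))=F(a):=m\,\psi(-a)+2k\,\psi(h(a)).$$
The configuration $T(0)$ solves the Tammes problem. As $a$ leaves $0$, the gain is linear in $a$ and the loss is quadratic.

**Proposition 2** (The best lift; proof in appendix A)**.** *For $m\ge1$ and admissible $\psi$, the function $F$ has a unique minimizer $a^\star$ on $[0,1/m]$. It satisfies $0<a^\star<1/m$ and $F(a^\star)<F(0)$.*

Put $h^\star=h(a^\star)$ and $V=-F(a^\star)$, so that $V>0$ in our normalization. For $m=0$, put $a^\star=h^\star=V=0$ and let $T(0)$ be the cross-polytope.

## 4 THE OPTIMUM: PROJECT OUT THE POLES, THEN COUNT WHAT IS LEFT

In $T(a)$, exactly $2k$ classes pay for the gain of the others. We must show that no configuration gets this gain more cheaply, for example by charging a few classes much more. The argument has two steps.

### 4.1 Step 1: what the obtuse classes cost

Numbers $\mu_i\le1$ are *caps* for a configuration if $s_{ij}\le\min(\mu_i,\mu_j)$ for all $i\ne j$. The nearest-neighbour cosines are caps, and they are the ones meant unless we say otherwise. A class $q$ is a *pole* if its cap is negative, and we then write $a_q=-\mu_q$.

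For a set $Q$ of poles with Gram matrix $G_Q$ and $\mathbf a=(a_q)_{q\in Q}$, define the *shift*
$$H(Q)=\mathbf a^\top G_Q^{-1}\mathbf a,\qquad H(\emptyset)=0.$$
Being obtuse to $Q$ adds at least $H(Q)$ to the cosine between any two other classes. We write $Q-q$ for $Q\setminus\{q\}$.

**Lemma 3** (The shift; proof in appendix B)**.** *Let $Q$ be a set of $p$ poles that omits at least one class, and let $x=\sum_{q\in Q}a_q$. The vectors of $Q$ are linearly independent, $H(Q)\le1$, and $H(Q-q)<H(Q)$ for $q\in Q$. Moreover*
$$x^2\le H(Q)\,\mathbf 1^\top G_Q\mathbf 1\le H(Q)\Bigl(p-(p-1)x-\sum_{q<r}|a_q-a_r|\Bigr).\tag{1}$$
*In particular $x\le1$.*

It follows that a configuration with $N\ge D+2$ has at most $D$ poles.

**Lemma 4** (The price of poles; proof in appendix C)**.** *For admissible $\psi$ and every set $Q$ of at most $m$ poles,*
$$\sum_{q\in Q}\psi(\mu_q)+2k\,\psi(H(Q))\ge-V.$$
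*Equality requires $|Q|=m$ and $a_q=a^\star$ for all $q\in Q$.*

We would like to subtract the shift by projecting orthogonally to $Q$. This can fail: a class nearly opposite to a pole becomes very short, and normalizing it can create large cosines. The next lemma says when this does not happen.

**Lemma 5** (Safe projection; proof in appendix B)**.** *Let a configuration with caps consist of a set $Q$ of poles and at least two further classes, whose caps are at most $b$. Suppose that*
$$b+\mu_q<2H(Q-q)\qquad\text{for every }q\in Q.$$
*Then $H=H(Q)<1$, and the further classes have nonzero projections onto $\operatorname{span}(Q)^\perp$. After normalization these projections have caps $(\mu_l-H)/(1-H)$.*

### 4.2 Step 2: what too many classes cost

If too few classes pay the shift, projection leaves more than $2d$ vectors in $d$ dimensions. Their positive cosines then have a total size that is bounded below independently of $d$.

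**Lemma 6** (Overfull configurations; proof in appendix B)**.** *Take $n>2d$ unit vectors in $\mathbb R^d$ with caps $\mu_i$. Let $\Phi_{ij}=(s_{ij})_+$ for $i\ne j$ and $\Phi_{ii}=0$. Then*
$$2(n-2d)\le\operatorname{tr}\Phi^3+3\operatorname{tr}\Phi^2.$$
*Consequently $r=\sum_i(\mu_i)_+$ satisfies $r^3+3r^2\ge2(n-2d)$, and so $r\ge\sqrt3-1$.*

### 4.3 The theorem, and how the parts combine

**Theorem 7** (Exact optimum; proof in appendix D)**.** *Let $D\ge2$ and $D+2\le N\le2D$, and let $\psi$ be admissible. Then $T(a^\star)$ is the unique minimizer of $E_\psi$, up to orthogonal maps and relabelling.*

The proof orders the classes by decreasing $\mu_i$ and pairs class $i$ with class $2k+1-i$. In a configuration that beat $T(a^\star)$, Lemma 4 would force one of these $k$ pairs to pay less than twice the shift. That inequality makes the projection safe, and the projected configuration contradicts Lemma 6.

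## 5 CONSEQUENCES

Proofs for this section are in appendix E.

**Corollary 8** (A-TPT and the Tammes problem)**.** *Let $D\ge2$ and $N\le2D$. The maximizer of $\mathrm{AD}$ has no merged classes. It solves the Tammes problem if and only if $N\le D+1$ or $N=2D$. In the other cases its largest cosine satisfies*
$$0<h^\star<\bigl((N-D)(2D-N)\bigr)^{-1/2}.$$

**Corollary 9** (Closed form for the prototype loss)**.** *For $D+2\le N\le2D$,*
$$\min_T\sum_i\max_{j\ne i}s_{ij}=-V_0,\qquad V_0=\frac{2D-N}{\bigl(\sqrt{N-1}+\sqrt{2(N-D)}\bigr)^2}.$$
*For $N<2D$ the optimum has*
$$a^\star=\frac1{N-1+\sqrt{2k(N-1)}},\qquad h^\star=\frac{V_0}{\sqrt{2k(N-1)}}.$$

Table 1: **The optimum for $\psi(t)=t$**, from Corollary 9. The Tammes level is $0$ in every row. The last two rows have ImageNet's number of classes and CLIP's feature dimensions.

| $N$ | $D$ | Poles | Nearly opposite pairs | $a^\star$ | Largest cosine $h^\star$ |
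|---|---|---|---|---|---|
| 5 | 3 | 1 | 2 | $1/8$ | $1/64$ |
| 514 | 512 | 510 | 2 | $1.79\cdot10^{-3}$ | $1.85\cdot10^{-2}$ |
| 1000 | 512 | 24 | 488 | $5.03\cdot10^{-4}$ | $6.15\cdot10^{-6}$ |
| 1000 | 768 | 536 | 232 | $5.95\cdot10^{-4}$ | $2.79\cdot10^{-4}$ |

**The level is close, but the shape is forced.** In high dimension the optimum misses the Tammes level only slightly. The larger difference is structural. For $N<2D$ the Tammes problem leaves much freedom in the negative cosines. The mean removes all of it and places $N-D$ disjoint pairs of classes at cosine $2h^\star-1$.

**Theorem 10** (Beyond $2D$)**.** *Let $D\ge2$ and $w=N-2D\ge1$, and put $\Delta=N\bigl(\frac\pi2-\max_T\mathrm{AD}\bigr)$. Then $\Delta>0$ and*
$$\Delta\ge(2w)^{1/3}-1-\tfrac\pi2.$$
*If $w\le D$, then also $\Delta\le Kw^{1/3}$ for an absolute constant $K$.*

## 6 RELATED WORK

**Nearest-neighbour objectives.** Anonymous (2027) shows that $\mathrm{AD}$ equals the smallest angle exactly when all nearest-neighbour angles agree, and poses the question answered here. Hardin et al. (2022) study Riesz energies restricted to a fixed number of nearest neighbours. They obtain the asymptotics for large $N$ and the exact minimizers on the one-dimensional torus. Theorem 7 gives exact minimizers for one neighbour on spheres of every dimension.

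**Rankin's range.** Kuperberg (2007) describes the optimal codes for $D+2\le N\le2D$, and Alcala et al. (2026) identify them with the softmax codes of neural collapse. For energies summed over all pairs, the simplex and the cross-polytope are universally optimal (Cohn & Kumar, 2007), and Dragnev & Musin (2023) solve the logarithmic case $N=D+2$. None of these results determines the optimum of a nearest-neighbour mean.

**Techniques.** Projecting orthogonally to an obtuse vector is the classical induction behind Rankin's bounds. Lemma 5 extends it to a block of poles in the presence of acute pairs. The idea of using the third moment of an entrywise nonnegative matrix in Lemma 6 is due to Balla (2024). He used it to bound the *largest* cosine of $2D+w$ vectors from below by a constant times $w^{1/3}/N$. Theorem 10 gives that order for the mean.

## 7 LIMITATIONS AND CONCLUSION

**Limitations.** The results concern global optima over free class vectors. They do not describe local optima, or the configurations that a prompt can reach. Beyond $2D$ we bound the optimal value but do not determine the maximizers.

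**Conclusion.** Up to $2D$ classes, all admissible nearest-neighbour objectives have optima of the same shape. They agree with the Tammes problem at the simplex and at the cross-polytope. For every number of classes in between, they prefer a lifted cross-polytope to every optimal code.

## References

S. A. Ahamed, U. S. K. P. Miriya Thanthrige, R. Rodrigo, and M. H. Khan. A-TPT: Angular diversity calibration properties for test-time prompt tuning of vision-language models. In *ICLR*, 2026.

J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, and Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

Anonymous. AGI-TPT: Adaptive geometry-informed test-time prompt tuning for calibrated zero-shot vision-language models. Submitted to *ICLR*, 2027.

I. Balla. Small codes. *Bulletin of the London Mathematical Society*, 2024.

P. J. Cameron, J.-M. Goethals, and J. J. Seidel. Strongly regular graphs having strongly regular subconstituents. *Journal of Algebra*, 55:257–280, 1978.

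H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *Journal of the AMS*, 20:99–148, 2007.

P. D. Dragnev and O. R. Musin. Log-optimal $(d+2)$-configurations in $d$-dimensions. *Transactions of the AMS, Series B*, 2023.

D. P. Hardin, E. B. Saff, and O. Vlasiuk. Asymptotics of $k$-nearest neighbor Riesz energies. arXiv:2201.00474, 2022.

W. Kuperberg. Optimal arrangements in packing congruent balls in a spherical container. *Discrete & Computational Geometry*, 37:205–212, 2007.

P. Mettes, E. van der Pol, and C. G. M. Snoek. Hyperspherical prototype networks. In *NeurIPS*, 2019.

R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2:139–144, 1955.

A. Sablayrolles, M. Douze, C. Schmid, and H. Jégou. Spreading vectors for similarity search. In *ICLR*, 2019.

Z. Wang, C. Xiang, W. Zou, and C. Xu. MMA regularization: Decorrelating weights of neural networks by maximizing the minimal angles. In *NeurIPS*, 2020.

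## A THE SIMPLEX AND THE ONE-VARIABLE PROBLEM

*Proof of Proposition 1.* Let $\psi$ be convex. The mean of the $\mu_i$ is at least the mean of the $s_{ij}$ over $i\ne j$, which is at least $-1/(N-1)$. Jensen's inequality gives optimality of the simplex. Equality forces $s_{ij}=\mu_i$ for all $j\ne i$, so all cosines equal $-1/(N-1)$.

Let $\psi=\arcsin$ and $N\ge3$; the case $N=2$ is clear. Order the numbers $\delta_i=-\arcsin\mu_i$ decreasingly, and put $\delta=\arcsin\frac1{N-1}$. Since $s_{ij}\le-\sin\delta_i$ and $\|\sum t_i\|^2\ge0$,
$$\sum_i2(N-i)(\sin\delta_i-\sin\delta)\le0.$$
Suppose $\sum_i(\delta_i-\delta)\ge0$, and that $p\ge1$ of these differences are positive, with sum $Y$. For $i\le p$, concavity gives $\sin\delta_i-\sin\delta\ge\beta(\delta_i-\delta)$, where
$$\beta=\frac{1-\sin\delta}{\pi/2-\delta}>\frac{N-2}{2N-2}.$$
For $i>p$ we have $\sin\delta_i-\sin\delta\ge\delta_i-\delta$. Apply Chebyshev's sum inequality to each of the two ranges. The first display is then at least
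$$\bigl(\beta(2N-p-1)-(N-p-1)_+\bigr)Y>0,$$
a contradiction. So $\sum_i(\delta_i-\delta)\ge0$ forces every $\mu_i=-1/(N-1)$, and the first paragraph identifies the simplex. □

*Proof of Proposition 2.* We have $F(0)=0$ and $\psi(h(a))=O(a^2)$. Also $\psi(-a)\le a\psi(-1)<0$ in the convex case, and $\psi(-a)\le-a$ in the angular case. So $F<0$ for small $a>0$. The power series of $h$ has nonnegative coefficients, which gives $h(a)\ge a^2$ and $h''\ge2m$.

In the convex case $F$ is strictly convex and $F(1/m)\ge2k-1>0$.

In the angular case, $h(a)\ge0.4$ gives $F(a)\ge-\frac\pi2+4\arcsin0.4>0$. On the interval where $h(a)<0.4$ we have $a<0.633$, and
$$F''\ge-ma(1-a^2)^{-3/2}+4km>0.\qquad\square$$

**The linear penalty.** For $A>0$, $B\ge0$, $\rho=\sqrt{1+B}$ and $By<A$, expansion gives
$$y-\frac{y^2}{A-By}=\frac A{(1+\rho)^2}-\frac{\bigl(\rho y-A/(1+\rho)\bigr)^2}{A-By}.\tag{2}$$
Let $\psi(t)=t$ and $m\ge1$. Then $-F(a)$ is the left side of (2) with $y=ma$, $A=\frac m{2k}$ and $B=\frac{m-1}{2k}$, so $\rho^2=\frac{N-1}{2k}$. Its maximum is the number $V_0$ of Corollary 9. Call the maximizer $a_0$, and put $x_0=ma_0$ and $C_0=2k\,h(a_0)$. Then
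$$x_0=\frac A{\rho(1+\rho)},\qquad C_0=x_0-V_0=\frac{V_0}\rho<0.24.\tag{3}$$
The last bound follows from $A\le\rho^2-1+\frac14$, which gives $C_0\le\frac{\rho-1}{\rho(\rho+1)}+\frac1{16}\le3-2\sqrt2+\frac1{16}$.

## B PROJECTION AND COUNTING

Inequalities between vectors or matrices are entrywise.

*Proof of Lemma 3.* Suppose $\sum_Qc_qt_q=0$. The poles are pairwise obtuse, so $\|\sum|c_q|t_q\|\le\|\sum c_qt_q\|=0$. Pairing with a class outside $Q$ gives $c=0$. Thus $G=G_Q$ is positive definite. The matrix $I-G$ is nonnegative, so by Perron–Frobenius its spectral radius is below $1$. The Neumann series gives $G^{-1}\ge I$.

For $l\notin Q$ write $(s_{lq})_{q\in Q}=-(\mathbf a+\gamma_l)$, where $\gamma_l\ge0$. Put $H=H(Q)$ and $\lambda(\gamma)=\mathbf a^\top G^{-1}\gamma$. This linear form is positive on every nonzero $\gamma\ge0$. The projections $t_l'$ onto $\operatorname{span}(Q)^\perp$ satisfy
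$$\langle t_l',t_j'\rangle=s_{lj}-(\mathbf a+\gamma_l)^\top G^{-1}(\mathbf a+\gamma_j)\le s_{lj}-H-\lambda(\gamma_l)-\lambda(\gamma_j).\tag{4}$$
Taking $j=l$ gives $H\le1$.

Fix $q\in Q$. Let $G'$ and $\mathbf a'$ belong to $Q-q$, let $H_q=H(Q-q)$, and let $g=(-s_{rq})_{r\in Q-q}\ge\mathbf a'$. Block inversion gives, for real $\tau,\tau'$,
$$(\mathbf a+\tau e_q)^\top G^{-1}(\mathbf a+\tau'e_q)=H_q+\kappa(\sigma+\tau)(\sigma+\tau'),\tag{5}$$
where
$$\sigma=a_q+g^\top G'^{-1}\mathbf a'\ge a_q+H_q,\qquad0<\kappa^{-1}=1-g^\top G'^{-1}g\le1-H_q.\tag{6}$$
In particular $H=H_q+\kappa\sigma^2>H_q$.

The first inequality of (1) is Cauchy–Schwarz. The second follows from $2s_{qr}\le-a_q-a_r-|a_q-a_r|$. Finally, $H\le1$ gives $x^2\le p-(p-1)x$, so $x\le1$. □

*Proof of Lemma 5.* We may assume $Q\ne\emptyset$, and we keep the notation above. The function
$$\ell(\gamma)=1-(\mathbf a+\gamma)^\top G^{-1}(\mathbf a+\gamma)$$
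is concave, with $\ell(0)=1-H$ and $\ell(\gamma_l)=\|t_l'\|^2$. Let $\tau_q\ge0$ solve $\ell(\tau_qe_q)=0$. By (5) and (6),
$$H+\lambda(\tau_qe_q)=H_q+\sigma\sqrt{\kappa(1-H_q)}\ge2H_q+a_q>b.$$
Hence $\Lambda=\min_q\lambda(\tau_qe_q)$ satisfies $\Lambda>b-H$.

Suppose $H=1$. Then every $\tau_q=0$, so $b<1$. By (4) all $t_l'$ and all $\gamma_l$ vanish, so the classes outside $Q$ coincide. There are at least two of them, which forces $b\ge1$. Therefore $H<1$ and $\Lambda>0$.

Let $\gamma\ge0$ with $\lambda(\gamma)\le\Lambda$. Then $\gamma=\sum_q\omega_q\tau_qe_q$ with $\omega_q\ge0$ and $\sum\omega_q\le\lambda(\gamma)/\Lambda\le1$. Concavity gives
$$\ell(\gamma)\ge(1-H)\bigl(1-\lambda(\gamma)/\Lambda\bigr).\tag{7}$$
So $t_l'\ne0$ if $\lambda(\gamma_l)<\Lambda$. If $\lambda(\gamma_l)\ge\Lambda$, then (4) gives $t_l'$ a strictly negative inner product with another projection, so again $t_l'\ne0$.

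Take $l\ne j$ and put $\varepsilon=\min(\mu_l,\mu_j)-H<\Lambda$. We show that the cosine of $t_l'$ and $t_j'$ is at most $\varepsilon/(1-H)$. If $\varepsilon\le0$, this follows from (4), since both squared lengths are at most $1-H$. If $\varepsilon>0$, we may assume that the inner product is positive. Then $\bar\lambda=\max(\lambda(\gamma_l),\lambda(\gamma_j))<\varepsilon$, and (4) and (7) give
$$\langle t_l',t_j'\rangle\le\varepsilon-\bar\lambda\le\varepsilon(1-\bar\lambda/\Lambda)\le\frac\varepsilon{1-H}\|t_l'\|\,\|t_j'\|.\qquad\square$$

*Proof of Lemma 6.* Write the Gram matrix as $S=\sum_{j=1}^dg_jv_jv_j^\top$, with orthonormal $v_j$, $g_j\ge0$ and $\sum g_j=n$. The identity $(g-1)^3=(g-2)^2(g+1)+3g-5$ gives
$$\operatorname{tr}(S-I)^3=2(n-2d)+\sum_j(g_j-2)^2(g_j+1).$$
The matrix $\Phi-(S-I)$ is entrywise nonnegative, so its cube has nonnegative trace. Put $\phi_j=v_j^\top\Phi v_j$. Expanding, and using $\operatorname{tr}\Phi=0$ and $v_j^\top\Phi^2v_j\ge\phi_j^2$,
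$$\begin{aligned}\operatorname{tr}(S-I)^3&\le\operatorname{tr}\Phi^3-3\operatorname{tr}\bigl(\Phi^2(S-I)\bigr)+3\operatorname{tr}\bigl(\Phi(S-I)^2\bigr)\\&\le\operatorname{tr}\Phi^3+3\operatorname{tr}\Phi^2+3\sum_jg_j\bigl(\phi_j(g_j-2)-\phi_j^2\bigr).\end{aligned}$$
Each $j$ contributes at most $\frac34g_j(g_j-2)^2\le(g_j-2)^2(g_j+1)$ to the last term. This proves the first claim.

Since $\Phi_{ij}^2\le(\mu_i)_+(\mu_j)_+$, we have $\operatorname{tr}\Phi^2\le r^2$ and hence $\operatorname{tr}\Phi^3\le r^3$. The positive root of $r^3+3r^2=2$ is $\sqrt3-1$. □

## C THE PRICE OF POLES

*Proof of Lemma 4.* For $Q=\emptyset$ the claim follows from Proposition 2 and the convention for $m=0$. Let $1\le p=|Q|\le m$, $H=H(Q)$ and $x=\sum_Qa_q$.

For $n\ge1$, let $x_n\le1$ be the positive root of $y^2=H(n(1-y)+y)$, and let $\alpha_n=x_n/n$. Then $x_1=\sqrt H$ and $h(\alpha_m)=H$. The sequence $x_n$ is nondecreasing, and strictly increasing if $H<1$. By (1), $x\le x_p$.

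*Convex case.* Pad the $a_q$ with $m-p$ zeros. Jensen's inequality gives
$$\sum_Q\psi(-a_q)+2k\psi(H)\ge m\psi(-x/m)+2k\psi(H)\ge F(\alpha_m)\ge-V.$$
Equality gives $\alpha_m=a^\star$, hence $H<1$, and $x=x_m$. So $p=m$, and (1) forces all $a_q$ to be equal.

*Angular case.* If $H\ge0.4$, the left side is at least $-\frac\pi2x+4\arcsin0.4>0$. Let $H<0.4$. It suffices to show
$$\sum_Q\arcsin a_q\le p\arcsin\alpha_p\le m\arcsin\alpha_m,\tag{8}$$
with equality only if all $a_q=\alpha_p$ and $p=m$.

Put $Y=\sum_Q(a_q-x/p)_+$. The pairs on opposite sides of the mean give $\sum_{q<r}|a_q-a_r|\ge pY$. Subtracting (1) from the equation of $x_p$,
$$HpY\le(x_p-x)\bigl(2x_p+H(p-1)\bigr)\le(x_p-x)\frac{2Hp}{x_p}.$$
Thus $x_p-x\ge\frac12\sqrt H\,Y$.

Every $a_q$ is at most $\sqrt H$, because $H(\{q\})=a_q^2$. On $[0,\sqrt H]$ the increasing function $f(t)=\arcsin t-t$ has slope at most $\eta=(1-H)^{-1/2}-1$, and $\eta<\frac12\sqrt H$ for $0<H<0.4$. Therefore
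$$\sum_Q\arcsin a_q\le x+pf(x/p)+\eta Y\le x_p+pf(\alpha_p).$$
Equality requires $Y=0$ and $x=x_p$. This proves the first part of (8).

For the second part, $\alpha=\alpha_n$ satisfies $n=\frac{H(1+\alpha)}{\alpha(\alpha+H)}$. So $\alpha_n$ decreases strictly in $n$, from $\alpha_1=\sqrt H<0.633$. With $R(\alpha)=\arcsin(\alpha)/\alpha$,
$$n\arcsin\alpha=H\,\frac{1+\alpha}{\alpha+H}\,R(\alpha).$$
The function $R$ is convex and at least $1$, and $R'(0.633)<\frac13$. The logarithmic derivative of the right side is therefore at most
$$\frac13-\frac{1-H}{(1+\alpha)(\alpha+H)}\le\frac13-\frac{0.6}{1.633\cdot1.033}<0.$$
Hence $n\arcsin\alpha_n$ increases strictly in $n$. □

## D PROOF OF THEOREM 7

Let $T$ satisfy $E_\psi(T)\le-V$. We show that it is a copy of $T(a^\star)$. Order the classes so that $\mu_1\ge\dots\ge\mu_N$. The closest pair gives $\mu_1=\mu_2$. There are at most $D$ poles, so the first $k$ classes are not poles. Put
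$$C=\sum_{l\le2k}(\mu_l)_+.$$
We use the following implication for $H\in[0,1]$ and finite $\psi(s),\psi(t)$:
$$\psi(s)+\psi(t)\le2\psi(H)\ \Longrightarrow\ s+t\le2H,\quad\text{and likewise with strict inequalities.}\tag{9}$$
For convex $\psi$ this is Jensen's inequality. For $\arcsin$ it follows from $\sin\alpha+\sin\beta=2\sin\frac{\alpha+\beta}2\cos\frac{\alpha-\beta}2$.

### D.1 A pair that pays too little

**Lemma D.1.** *Let $1\le i\le k$ and $z=2k+1-i$. Let $Q$ be the set of poles with index at least $z$, and let $H=H(Q)$. Assume:*

- **(W1)** *$\mu_i+\mu_q<2H(Q-q)$ for all $q\in Q$.*
- **(W2)** *Either $z\in Q$; or $\mu_i+\mu_z<2H$; or $\mu_i+\mu_z=2H$ and $\mu_z=\mu_{z+1}<H$.*

*Then $H<1$ and*
$$C\ \ge\ \sum_{l\le2k}\Bigl(\frac{\min(\mu_l,\mu_i)-H}{1-H}\Bigr)_+\ \ge\ \sqrt3-1.$$

*Proof.* Keep only the classes with index at least $\max(i-1,1)$. If class $i-1$ is present, lower its cap to $\mu_i$. This is valid because every other remaining cap is at most $\mu_i$. The remaining classes with index below $z$ form a set $J$, with $|J|\ge2$ and $|J|\ge2(k-i)+1$.

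By (W1), Lemma 5 applies to $Q$ with $b=\mu_i$. It replaces each remaining cap $\mu$ by $(\mu-H)/(1-H)\le\mu$.

Let $Q'$ be the set of non-poles with index at least $z$. If $Q'\ne\emptyset$, then $z\notin Q$, and by (W2) the members of $Q'$ are now poles. Each of their new caps, added to the new cap of class $i$, is at most $0$. If equality occurs, then $|Q'|\ge2$, so $Q'-q$ has positive shift for every $q\in Q'$. Lemma 5 therefore applies a second time, to $Q'$, and the caps do not increase.

We have projected out $N-z+1=m+i$ independent vectors. So $J$ now consists of more than $2(k-i)$ unit vectors in dimension $k-i$. This is impossible for $i=k$. For $i<k$, Lemma 6 gives the claim. □

### D.2 The total cost is small

**Lemma D.2.** *$C<\sqrt3-1$.*

*Proof.* Suppose $C\ge\sqrt3-1>0.732$. Let $Q$ be the set of all poles, $p=|Q|$ and $x=\sum_Qa_q$. Since $E_\psi(T)\le0$, we have $p\ge1$. We claim that
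$$C\le\frac\pi3,\qquad\text{and}\qquad2kH(Q')+2\sum_{q\in Q\setminus Q'}a_q>C\quad\text{for all }Q'\subseteq Q.\tag{10}$$

*The claim gives a contradiction.* Put $h_0=C/(2k)$. Since $k\ge2$, (10) gives $H(Q)>h_0$ and $2H(Q-q)+a_q>2h_0$ for all $q\in Q$.

By averaging, some $i\le k$ satisfies $(\mu_i)_++(\mu_z)_+\le2h_0$, where $z=2k+1-i$. Take the largest such $i$. Then class $z-1$ is not a pole, since otherwise $i<k$ and $i+1$ would also qualify. So all poles have index at least $z$, and (W1) and (W2) hold. For $0\le\nu\le2h_0$,
$$\frac{\nu-H(Q)}{1-H(Q)}\le\frac{\nu-h_0}{1-h_0}\le\frac\nu{2(1-h_0)}.$$
Lemma D.1 now gives $\sqrt3-1\le C/(2-C/2)<0.71$, which is false.

*A sufficient condition for the claim.* Put $u=m/k$, and let $y=\sum_{Q'}a_q$. By (1) and $|Q'|\le D$,
$$2kH(Q')\ge\frac{2ky^2}{D(1-y)+y}\ge\frac{2y^2}{(1+u)-(u+\frac12)y}.$$
By (2), the second part of (10) therefore holds whenever
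$$2x-C>\Gamma(u):=\frac{2(1+u)}{\bigl(1+\sqrt{u+3/2}\bigr)^2}.\tag{11}$$
We also have $V_0\ge v(u):=u/(\sqrt{u+2}+\sqrt2)^2$. Both $\Gamma$ and $v$ are increasing, with these values:

| $u$ | $0.8$ | $2$ | $3.5$ | $5.5$ |
|---|---|---|---|---|
| $\Gamma(u)$ is below | $0.569$ | $0.729$ | $0.860$ | $0.979$ |
| $v(u)$ is above | $0.083$ | $0.171$ | $0.247$ | $0.318$ |

Consider the condition
$$C+V_0-0.001\le\min\Bigl(\frac\pi3,\ \frac x{0.9}\Bigr).\tag{12}$$
It implies $v(u)<0.317$, so $u<5.5$. It also implies $2x-C>0.583+1.8\,v(u)$. On the intervals $[0,0.8]$, $[0.8,2]$, $[2,3.5]$ and $[3.5,5.5]$, this lower bound is at least $0.583$, $0.732$, $0.890$ and $1.027$ respectively. Each exceeds $\Gamma$ on its interval. So (12) implies (11).

*The claim in the convex case.* From $\psi(t)\ge t$ and $E_\psi(T)\le0$ we get $C\le x\le1$. If $u\le2$, then $2x-C\ge C>\Gamma(2)$, so (11) holds.

Let $u>2$, and let $x'$ be the sum of the $a_q$ over the poles among the last $m$ classes. These are the largest $a_q$ and $p\le D$, so $x-x'\le k/D<\frac13$. By Jensen's inequality,
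$$F(a_0)\ge E_\psi(T)\ge2k\,\psi\Bigl(\frac C{2k}\Bigr)+m\,\psi\Bigl(-\frac{x'}m\Bigr)-(x-x').$$
The slopes of $\psi$ are at least $1$ on $[0,1)$ and lie in $(0,1]$ on $[-1,0]$. Since $C>C_0$, comparison with $F(a_0)=2k\psi(C_0/2k)+m\psi(-x_0/m)$ gives
$$C-C_0\le(x'-x_0)_++(x-x').$$
By (3) the left side exceeds $\frac13$. Hence $x'>x_0$ and $C+V_0\le x$, which gives (12).

*The claim in the angular case.* Put $X=\sum_Q\arcsin a_q$, so that $C+V\le X$. Let $a=\max_Qa_q$.

Suppose $p=1$. If $X>\pi/3$, the other classes lie within less than $\pi/6$ of the antipode of the pole. Each then contributes more than $\pi/6$ to the energy. There are at least three of them and $X\le\pi/2$, which contradicts $E_\psi(T)\le0$. So $C\le X\le\pi/3$. The two remaining inequalities in (10) follow from $2a>X$ and $2ka^2\ge4\sin^2(0.732)>\pi/3$.

Suppose $p\ge2$. Fix a pole with $a_q=a$. Let $W$ be the sum of the other $p-1$ poles and one non-pole. Its inner product with the fixed pole is at most $-pa$, so
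$$p^2a^2\le\|W\|^2\le p-p(x-a).$$
Hence $a\le1/\sqrt2$ and $x\le1+a-2a^2$. With $R$ as in appendix C,
$$X\le xR(a)\le xR(1/\sqrt2)<x/0.9.$$
If $a\le\frac12$, then $X\le R(\frac12)=\pi/3$. If $a=\frac12+t$ with $t>0$, then $x\le1-t$, and convexity of $R$ on $[\frac12,1/\sqrt2]$ gives $R(a)\le\frac\pi3+0.31t$. So again $X\le\pi/3$.

Finally, $V\ge V_0-0.001$. This is trivial for $m=0$. For $m\ge1$, (3) gives $h(a_0)<0.06$, and so $V\ge x_0-2k\arcsin h(a_0)\ge x_0-1.001\,C_0$. Thus $C\le\pi/3$ and (12) hold. □

### D.3 The nearest-neighbour cosines

Lemmas D.1 and D.2 together show that **no index $i$ satisfies both (W1) and (W2)**.

Let $P=\{2k+1,\dots,N\}$, which has $m$ elements, and define $\Theta$ by
$$2k\Theta=-V-\sum_{l\in P}\psi(\mu_l).$$
Since $E_\psi(T)\le-V$, the $k$ pair sums $\psi(\mu_i)+\psi(\mu_{2k+1-i})$ have mean at most $2\Theta$.

For a set $B$ of $m$ classes, let $B^-$ be its set of poles. Non-poles have $\psi(\mu_l)\ge0$, so Lemma 4 gives
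$$2k\,\psi(H(B^-))\ge-V-\sum_{l\in B}\psi(\mu_l),\tag{13}$$
strictly unless $\mu_l=-a^\star$ for all $l\in B$. In particular $\psi(H(P^-))\ge\Theta$.

Take a pair $(i,z)$, $z=2k+1-i$, whose sum is at most $2\Theta$. We show that each of the following situations implies (W1) and (W2), and is therefore impossible:

- **(a)** The pair sum is less than $2\Theta$.
- **(b)** Some $l\in P$ has $\mu_l\ne-a^\star$.
- **(c)** $i=2$ and $\mu_{2k-1}=\mu_{2k}<H(P^-)$.

Let $Q\supseteq P^-$ be as in Lemma D.1. By (9),
$$\mu_i+\mu_z\le2H(P^-),\tag{14}$$
strictly in cases (a) and (b). This gives (W2) in all three cases.

For (W1), first let $q\in Q\setminus P$. Then $\mu_q\le\mu_z$ and $Q-q\supseteq P^-$, so (14) suffices in cases (a) and (b). In case (c), classes $2k-1$ and $2k$ are then both poles. So $Q-q$ strictly contains $P^-$, and its shift is strictly larger.

Now let $q\in Q\cap P$, and apply (13) to $B=(P-q)\cup\{z\}$. Here $B^-\subseteq Q-q$. With $\delta=\psi(\mu_z)-\psi(\mu_q)\ge0$,
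$$2\psi(H(Q-q))\ge2\psi(H(B^-))\ge2\Theta-\frac\delta k\ge2\Theta-\delta\ge\psi(\mu_i)+\psi(\mu_q).$$
If $\delta>0$, the third inequality is strict, because $k\ge2$. Suppose $\delta=0$. In case (a) the fourth is strict. In case (b) the second is strict, because $B$ and $P$ have the same caps. In case (c) the first is strict, because class $2k$ is then a pole outside $B$. By (9), (W1) holds.

Excluding (b) gives $\mu_l=-a^\star$ on $P$. Hence $\Theta=\psi(h^\star)$ and $H(P)\ge h^\star$. Excluding (a) shows that every pair sum equals $2\psi(h^\star)$. Since $\mu_1=\mu_2$, it follows that $\mu_{2k-1}=\mu_{2k}$.

Suppose $\mu_{2k}<h^\star$. Then (c) holds, which is impossible. So $\mu_{2k}\ge h^\star$, and the pair sums force
$$\mu_1=\dots=\mu_{2k}=h^\star,\qquad\mu_{2k+1}=\dots=\mu_N=-a^\star.$$

### D.4 The Gram matrix

If $m=0$, no cosine is positive, and $T$ is the cross-polytope by Rankin's theorem.

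Let $m\ge1$. For $q\in P$, Lemma 4 gives
$$2\psi(H(P-q))\ge2\psi(h^\star)+\tfrac1k\psi(-a^\star)>\psi(h^\star)+\psi(-a^\star).$$
By (9), Lemma 5 applies to $P$ with $b=h^\star$. The first $2k$ classes project to nonzero vectors in $\mathbb R^k$ with no positive cosine. Their directions therefore form a cross-polytope.

Since $k\ge2$, each projection is orthogonal to another one. For such a pair, (4) reads
$$0\le s_{lj}-H(P)-\lambda(\gamma_l)-\lambda(\gamma_j),\qquad\text{with }s_{lj}\le h^\star\le H(P).$$
So $H(P)=h^\star$ and every $\gamma_l=0$. The first $2k$ classes thus have cosine $-a^\star$ with every pole, and they share one component in $\operatorname{span}(P)$, of squared length $h^\star$.

Finally, $H(P)=h^\star$ makes the two ends of (1) equal. Hence all cosines between poles are $-a^\star$, and $T$ is a copy of $T(a^\star)$. □

## E PROOFS FOR SECTION 5

*Proof of Corollary 8.* The simplex and the cross-polytope solve the Tammes problem. For $D+2\le N<2D$, the largest cosine of $T(a^\star)$ is $h^\star\in(0,1)$, while the Tammes level is $0$. It remains to bound $h^\star$. Since $a\le1/m$,
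$$h'(a)\ge\frac{ma}{(1-(m-1)a)^2}=\frac{h(a)^2}{ma^3}\ge m^2h(a)^2.$$
By the proof of Proposition 2, $a^\star<0.633$. So $F'(a^\star)=0$ gives $2k\,h'(a^\star)\le m/\sqrt{1-(a^\star)^2}<1.3\,m$. Hence $(h^\star)^2<1/(km)$. □

*Proof of Corollary 9.* Combine Theorem 7 with (2) and (3). □

*Proof of Theorem 10.* Suppose $\mathrm{AD}\ge\pi/2$, and keep the $2D$ classes with the largest nearest-neighbour angles. Their original angles have mean at least $\pi/2$, and deleting the other classes cannot reduce them. By Theorem 7 the kept classes form a cross-polytope, so their original angles all equal $\pi/2$. A deleted class then has nonpositive cosine with every $\pm e_j$, which is impossible. So $\Delta>0$.

By Lemma 3 the poles of any configuration contribute at least $-\frac\pi2x\ge-\frac\pi2$ to $E_{\arcsin}$. The other classes contribute at least $r=\sum_i(\mu_i)_+$. Lemma 6 gives $(r+1)^3\ge2w$, which proves the lower bound.

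For the upper bound we use a known family (Cameron et al., 1978; Cohn & Kumar, 2007, Table 1). For every prime power $q$ there are $(q+1)(q^3+1)$ unit vectors in dimension $d_q=q(q^2-q+1)$ with largest cosine $q^{-2}$.

If $w<d_{16}$, add $w$ copies of one vertex to a cross-polytope. This gives $\Delta\le(w+1)\pi/2$, which is bounded by an absolute constant.

Otherwise let $q\ge16$ be the largest power of $2$ with $d_q\le w$. Then $d_q\le D$ and $w<d_{2q}\le9d_q$. Take $2d_q+w\le11d_q$ vectors of the family, and add a cross-polytope in the remaining $D-d_q$ dimensions. This configuration has $N$ classes and gives
$$\Delta\le11\,d_q\arcsin(q^{-2})=O(q)=O(w^{1/3}).\qquad\square$$
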